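# Posterior Decoding from Compressed Sequences to Compressed Paths: The Speedup Exponent Is 1/(2k−1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a hidden Markov model with a fixed number $k\ge2$ of states, a grammar that compresses the observed sequence by a ratio $r$ accelerates Viterbi decoding by $\Omega(r)$. We ask what it does for posterior decoding, which reports the most probable state at every position. When the decoded path is also output as a grammar, the answer is essentially $r^{1/(2k-1)}$. For a sequence of length $n$, a randomized algorithm with unit-cost real arithmetic builds a grammar of size $O(n/r^{1/(2k-1)})$ for the exact posterior path in expected time $O(n/r^{1/(2k-1)-\varepsilon})$. Conversely, we construct sequences and $k$-state models over $O(k)$ letters whose posterior paths need grammars of size $\Omega(n/(r^{1/(2k-1)}\log^2n))$. These models depend on the instance, but the same bound holds for a single model with $O(k)$ states. If a state within $\eta$ of the highest posterior probability is acceptable, the speedup returns to $r$, up to a factor polynomial in $(\log n)/\eta$.

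**Key words:** HMM, posterior decoding, grammar compression, lower bounds

## 1 Introduction

Hidden Markov models (HMMs) are a standard tool for annotating long sequences, and two decoders are in everyday use [4]. *Viterbi decoding* returns one most probable path of states. *Posterior decoding* returns, at each position, the state that is most probable given the whole sequence. The resulting *posterior path* maximizes the expected number of correct positions. For a fixed number $k$ of states, both decoders take time linear in the sequence length $n$.

Mozes, Weimann and Ziv-Ukelson [10] accelerated Viterbi decoding by precomputing one matrix for each repeated substring. Their journal version with Lifshits [9] obtains a speedup of $\Omega(r/k)$ from any grammar with compression ratio $r$, and of $\Theta(\log n)$ from the Four Russians method. The zipHMM library [13] computes likelihoods in the same way. The Viterbi path also inherits the repetitions of the input. A grammar of size $g$ for the sequence gives one of size $O(k^2g)$ for a Viterbi path, with a symbol for every original symbol and every pair of end states.

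These results do not cover posterior decoding. As noted in [10], the compressed forward-backward algorithm produces its vectors only at block boundaries. This suffices for Baum-Welch training, which needs only sums over the positions of a block. It also suffices for decoding a short window (an application we recall from T. M. Andersen's master's thesis at Aarhus). Posterior decoding, however, takes a separate maximum at every position, and two copies of a block can receive different labels. We know of no earlier sublinear bound for the whole path. This leads to our question: how much of the repetitiveness of a sequence survives in its posterior path, and how much time can it save?

**Our results.** Fix $k\ge2$. Let the sequence be given by a grammar of size $g\le n$, and put $r=n/g$. Running times assume unit-cost real arithmetic. Hidden constants depend on $k$ and on an arbitrary $\varepsilon>0$.

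1. The posterior path always has a grammar of size $O(n/r^{1/(2k-1)})$. A randomized algorithm finds one with a speedup of $\Omega(r^{1/(2k-1)-\varepsilon})$.
2. The exponent is optimal for every $k$, for output given as a grammar or an LZ77 parse. For a constant $C$ and all $C\log n\le g\le n/C$, some sequence and some $k$-state model over $O(k)$ letters force output size $\Omega(n/(r^{1/(2k-1)}\log^2n))$.
3. The bound in item 2 also holds for one model, independent of $n$ and $g$, with $O(k)$ states and at most 12 letters.
4. With additive tolerance $\eta$ in the posterior probabilities, a grammar of size $O(g((\log n)/\eta)^{2k-2})$ suffices and can be found in nearly that time.
5. Counting the occurrences of a state in the posterior path is #P-hard, given a grammar and a two-state model.

Items 2 and 3 concern output size. Unlike the fine-grained bounds for compressed inputs in [1], they need no complexity assumption.

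**Roadmap.** Section 2 fixes notation and states the tools we cite. Section 3 handles a sequence parsed into dictionary words, and Section 4 applies this to grammars. Section 5 proves the lower bounds.

## 2 Preliminaries

A model has states $1,\dots,k$, emission probabilities $e_i(\sigma)$ for $\sigma\in\Sigma$, and probabilities $P_{i,j}$ of moving from $j$ to $i$. As in [10], let $M^\sigma_{i,j}=e_i(\sigma)P_{i,j}$. For $W=w_1\cdots w_\ell$, let $M(W)=M^{w_\ell}\cdots M^{w_1}$, using ordinary matrix multiplication.

**Posterior Decoding.** Let $X=x_1\cdots x_n$ have positive probability. The forward column vectors and backward row vectors are
$$f_t=M^{x_t}f_{t-1},\qquad b_{t-1}=b_tM^{x_t},$$
where $f_0$ is uniform and $b_n$ is all ones. The posterior probability of state $i$ at position $t$ is proportional to $f_t[i]\,b_t[i]$. The *label* of position $t$ is the smallest $i$ maximizing this product, and the posterior path is the string of labels. Throughout, $d=2k-2$.

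**Grammars.** A *straight-line program* (SLP) is an acyclic grammar with one rule $A\to\sigma$ or $A\to BC$ for each symbol $A$. Its size is its number of rules. We use four published results.

**Fact 1 ([3,7]).** *A string with an SLP of size $g$, or an LZ77 parse with $g$ phrases, has at most $gL$ distinct substrings of length $L$.*

**Fact 2 ([5]).** *An SLP of size $g$ for a string of length $n$ can be converted in $O(g)$ time into one of size $O(g)$ and height $O(\log n)$.*

**Fact 3 ([12]).** *For fixed $d$, any $N$ polynomials of bounded degree on $\mathbb R^d$ realize $O(N^d)$ sign vectors in $\{-,0,+\}^N$.*

**Fact 4 ([2]).** *Fix $d$ and $\varepsilon>0$. Take $N$ subsets of $\mathbb R^d$, each defined by a bounded Boolean combination of polynomial inequalities of bounded degree. Give each a weight from a semigroup with a constant-time operation. After $O(N^{d+\varepsilon})$ expected preprocessing time and space, the total weight of the sets containing a query point can be found in $O(\log N)$ time.*

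**A motivating example.** The CpG island models discussed in [10] have two or eight states. At both sizes, Viterbi decoding gains a factor proportional to $r$. For posterior decoding, the worst-case gains at these sizes turn out to be about $r^{1/3}$ and $r^{1/15}$.

## 3 Exploiting Repeated Substrings in Posterior Decoding

**Definition 1 (Context).** *A context is a pair $(f,b)$ of nonzero nonnegative vectors. For $W=w_1\cdots w_\ell$, the labeling $\mathrm{lab}(W;f,b)$ is the string whose $t$-th symbol is the smallest $i$ maximizing*
$$\big(M(w_1\cdots w_t)f\big)[i]\cdot\big(b\,M(w_{t+1}\cdots w_\ell)\big)[i].\tag{1}$$

Rescaling $f$ or $b$ does not change the labeling. We therefore normalize each to sum to 1 and regard a context as a point of $\mathbb R^d$.

**Observation 1.** *If $W$ occupies positions $s+1,\dots,t$ of $X$, the posterior path on these positions is $\mathrm{lab}(W;f_s,b_t)$. Moreover, whenever $bM(UV)f>0$,*
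$$\mathrm{lab}(UV;f,b)=\mathrm{lab}(U;f,bM(V))\ \mathrm{lab}(V;M(U)f,b).\tag{2}$$

Every occurrence of $W$ may have its own context, but few labelings can result. The argument resembles parametric inference [11], with the context varying in place of the model.

**Lemma 1.** *Under any one model, a string of length $\ell$ has $O(\ell^d)$ labelings.*

*Proof.* The labeling is determined by the signs of the $\ell\binom k2$ differences between expressions (1) with the same $t$. These are polynomials of degree at most two in the context. Apply Fact 3. □

It remains to recognize a labeling without writing it out. We extend the encoding step in the framework of [10] and add a fifth step.

(I) *Dictionary Selection:* choose a set $D$ of substrings of $X$, each of length at most $\ell$, where $2\le\ell\le2n$.

(II) *Encoding:* halve every word of $D$ recursively, down to single letters. Call the words and all the resulting substrings *pieces*. For each piece $U$, compute the matrices of its prefixes and suffixes. For each position $t$ of $U$ and each state $i$, form the set of contexts in which $t$ gets label $i$. Give these $k|U|$ sets independent random $O(\log n)$-bit weights, combined by exclusive or, and apply Fact 4. The answer to a query $(f,b)$ is the *signature* of that context for $U$.

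(III) *Parsing:* write $X$ as a concatenation of $n'$ words of $D$.

(IV) *Propagation:* use the matrices $M(W)$ to compute $f_t$ and $b_t$ at all word boundaries.

(V) *Labeling:* call $\mathrm{Name}(W,f,b)$ on each of the $n'$ occurrences with its context. Join the returned symbols by $n'-1$ rules.

The procedure $\mathrm{Name}(U,f,b)$ computes the signature and looks it up in a hash table belonging to $U$. If it is present, the stored symbol is returned. Otherwise the procedure creates, stores and returns a new symbol. For $|U|=1$, the new rule produces the label, computed directly. For $|U|>1$, it produces the two symbols returned by $\mathrm{Name}$ on the halves of $U$, with the contexts in (2).

**Theorem 1.** *Given the dictionary and the parse, the algorithm outputs an SLP of size $O(n'+|D|\ell^d)$ in expected time $O(n'\log\ell+|D|\ell^{d+\varepsilon})$. With probability at least $1-1/n$, this SLP generates the posterior path.*

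*Proof.* Contexts with equal labelings lie in the same sets, so they have equal signatures. Two different labelings of a piece have equal signatures with probability $2^{-w}$, where $w$ is the bit length of the weights. By Lemma 1 there are only polynomially many such pairs. Hence a suitable $w=O(\log n)$ avoids all collisions with probability at least $1-1/n$. In that case Observation 1 gives correctness.

Each piece receives at most one symbol per labeling. Since $d\ge2$, one word contributes
$$\sum_{j=0}^{\lceil\log\ell\rceil}2^j\cdot O\big((\ell/2^j)^d\big)=O(\ell^d)$$
symbols. The same sum with exponent $d+\varepsilon$ bounds the time and space of step II for that word. Step IV takes $O(n')$ time. Step V makes $n'$ initial calls and at most two further calls per new symbol. Each call takes $O(\log\ell)$ expected time, excluding its recursive calls. □

For example, over a fixed alphabet we can cut any $X$ into blocks of about $\frac12\log_{|\Sigma|}n$ letters. If $X$ is packed so that a block can be read in constant time, Theorem 1 gives a speedup of $\Omega(\log n/\log\log n)$.

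## 4 Acceleration via Grammar Compression

A grammar supplies a dictionary at every scale. The following partition is essentially that of Hermelin et al. [6]; we include a proof.

**Lemma 2.** *Given an SLP of size $g$ for $X$ and $2\le\ell\le n$, one can parse $X$ into $O(n/\ell)$ words, each shorter than $2\ell$, of which at most $g+2$ are distinct. This takes $O(g\ell+n/\ell)$ time.*

*Proof.* Call a string or symbol *long* if its length is at least $\ell$. We split the expansion of every long symbol into a head, a core and a tail. The head and tail are short and possibly empty. The core is a sequence of words that begins and ends with a long word and has no two consecutive short words.

Consider a rule $A\to BC$ with $A$ long.

- If $B$ and $C$ are short, the expansion of $A$ is a new word and forms the core.
- If only $B$ is long, append the expansion of $C$ to the tail of $B$. If the result is long, make it a new word and move it into the core. The case where only $C$ is long is symmetric.
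- If both are long, keep the head of $B$ and the tail of $C$. Join the cores by a new word consisting of the tail of $B$ and the head of $C$, omitted if empty.

Finally, make the head and tail of the start symbol into words, omitting empty ones. Each rule creates at most one word, and the parse has at most $2n/\ell+2$ words. Heads, tails and words are stored explicitly, while cores are shared by pointers. This gives the stated time. □

**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$. If $X$ has an SLP of size $g\le n$ and $r=n/g$, then its posterior path under any $k$-state model has an SLP of size $O(n/r^{1/(2k-1)})$. With unit-cost real arithmetic, it can be computed from the given SLP in expected time $O(n/r^{1/(2k-1)-\varepsilon})$, with error probability at most $1/n$.*

*Proof.* Use Lemma 2 for steps I and III, with $\ell=\max(2,\lceil r^{1/(d+1)}\rceil)$. Then $g\ell^d=O(n/\ell)$. Theorem 1 gives size $O(n/\ell)$ and time $O(n/\ell^{1-\varepsilon})$. □

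### 4.1 An approximate algorithm

Call a string of states *$\eta$-accurate* if, at every position, the posterior probability of its state is within $\eta$ of the maximum.

**Theorem 3.** *Fix $k\ge2$. Let $0<\eta<1$ and $q=(\log n)/\eta$. From an SLP of size $g$ for $X$, one can compute an SLP of size $O(gq^{2k-2})$ for an $\eta$-accurate path. With unit-cost real arithmetic this takes $O(gq^{2k-2}\log(2q))$ time.*

*Proof.* By Fact 2, assume that the SLP has height $H=O(\log n)$, where terminal rules have height 1. Compute $M(W)$ for the expansion $W$ of every symbol.

A context with $bM(W)f>0$ defines a distribution on state paths through $W$, whose marginals are proportional to (1). The probability of starting in $j$ and ending in $i$ is
$$\nu_{i,j}=\frac{b[i]\,M(W)_{i,j}\,f[j]}{b\,M(W)f}.$$
Given these two states, the law of the path does not depend on the context. So the total variation distance between the path distributions of two contexts equals that between their matrices $\nu$.

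Let $K=\lceil k^2H/\eta\rceil$, and call $(\lfloor K\nu_{i,j}\rfloor)_{i,j}$ the *class* of the context. Contexts in one class are at distance at most $\eta/(2H)$. The class is determined by the signs of $O(K)$ polynomials of degree at most two, so each symbol has $O(K^d)$ classes by Fact 3.

Run $\mathrm{Name}$ from the start symbol with context $(f_0,b_n)$. Split symbols according to their rules, and use classes in place of signatures. This creates $O(gK^d)$ rules. With binary search for the floors and search trees for the tables, each call takes $O(\log K)$ time.

We claim that a call on a symbol of height $j$ returns a labeling that is $(j\eta/H)$-accurate for the context of that call. By induction, the returned labeling is $((j-1)\eta/H)$-accurate for the context that created it; for $j=1$ it is exact. Passing to another context in the same class changes every marginal by at most $\eta/(2H)$. The error therefore grows by at most $\eta/H$. The claim follows, and the case $j=H$ proves the theorem. □

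## 5 The Lower Bound

Theorem 2 charges for all $2k-2$ coordinates of a context. We now show that a small grammar can vary all of them independently and make the posterior path display each one.

**Theorem 4.** *For every $k\ge2$ there are a constant $C$ and an alphabet of size $O(k)$ with the following property. Let $C\log n\le g\le n/C$ and $r=n/g$. There are a sequence of length at most $n$, with an SLP of size at most $g$, and a $k$-state model for which every SLP and every LZ77 parse of the posterior path has size*
$$\Omega\!\left(\frac{n}{r^{1/(2k-1)}\log^2n}\right).\tag{3}$$
*The model depends on $n$ and $g$. All its probabilities are positive rationals with $O(\log n)$ bits.*

In particular, two states can turn a sequence with a grammar of size $O(\log n)$ into a path that needs $\Omega(n^{2/3}/\log^2n)$ rules.

The proof goes through a machine with $2k-2$ counters. Two of them are called $y$ and $z$. The other $\rho=2k-4$ are *registers* $c_1,\dots,c_\rho$. Initially $y=-\frac12$ and the other counters are 0. The instructions are:

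- $[w+1]$ and $[w-1]$, which change a counter $w$ by one;
- $[y+c_i]$ and $[y-c_i]$, which add a register to $y$ or subtract it from $y$;
- $[y+z]$, which adds $z$ to $y$;
- $[\mathrm{idle}]$, which does nothing.

There is no instruction $[y-z]$, because our $k$-state simulation does not provide one. A *program* is a string of instructions. The $t$-th symbol of its *trace* is 1 if $y>0$ after instruction $t$, and 2 otherwise. Note that $y$ always lies in $\mathbb Z+\frac12$.

### 5.1 A compressible program with many distinct outputs

**Lemma 3.** *For a sufficiently large constant $C$ and $C\log n\le g\le n/C$, there are an integer $L$ and a program of length at most $n$, with an SLP of size at most $g$, whose trace has $\Omega(Ln/(r^{1/(2k-1)}\log^2n))$ distinct substrings of length $2L$.*

*Proof.* We use parameters $\ell=2^h\ge2$ and $J\le n$, chosen at the end. Put $R=2(h+3)\ell$ and $\beta=\lceil\log n\rceil$.

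*Displaying the counters.* Define
$$\mathrm{Show}=[y+1]^R[y-1]^R,\qquad \mathrm{Mark}=[y+1]^R[\mathrm{idle}]^{2R}[y-1]^R.$$
Both restore $y$. When started with $-R<y<-1$, each has a trace that begins and ends with 2 and contains exactly one run of 1s. For Show, this run has length $2(R+y)<2R$. For Mark, it has length $2(R+y)+2R>2R$.

For $0\le j<J$, the *block* $B_j$ consists of the following parts, in order:

1. Mark;
2. $[y+c_i]\,\mathrm{Show}\,[y-c_i]$ for each register $c_i$;
3. for each of the $\beta$ binary digits of $j$, either $[y+1]\,\mathrm{Show}\,[y-1]$ if the digit is 1, or $[\mathrm{idle}]\,\mathrm{Show}\,[\mathrm{idle}]$ if it is 0;
4. $[y+z]\,\mathrm{Show}$.

All blocks have the same length $L=\Theta(h\ell\log n)$. The net effect of a block is to add $z$ to $y$. Provided $y$ stays in range, the run lengths of a block determine $j$ and all counter values at its entry.

*Varying $z$.* We cannot undo $[y+z]$ directly, so we visit the values of $z$ in bit-reversal (van der Corput) order, which keeps their partial sums small. Let $V_0=B_j$. For $0\le i<h$, put $\delta_i=2^{h-1-i}$ and
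$$V_{i+1}=[z+1]^{\delta_i}\;V_i\;[z-1]^{2\delta_i}\;V_i\;[z+1]^{\delta_i}.$$
By induction, $V_i$ restores $z$ and adds $2^iz$ to $y$.

Run $V_h$ from $z=0$. It restores all counters, and its $\ell$ blocks are entered with the $\ell$ distinct values $z=\sum_i\pm\delta_i$. Every copy of $V_i$ is entered with $|z|<2^{h-i}$, so it changes $y$ by less than $\ell$. The blocks preceding any given block are covered by at most $h$ such copies. Hence, at the entry of a block, $y$ differs from its starting value by less than $h\ell$. This difference depends only on the block's place in $V_h$, and so is determined by $z$.

*Varying the other counters.* A *loop on $w$* replaces a program $\Pi$ by $(\Pi\,[w+1])^\ell[w-1]^\ell$. Apply to $V_h$ a loop on each register and then a loop on $y$, and call the result $\Pi_j$. Started with $z=0$, it restores all counters. It contains $\ell^{\rho+2}=\ell^d$ blocks, entered with pairwise different tuples of counter values. The full program is
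$$[y-1]^{R/2}\,\Pi_0\Pi_1\cdots\Pi_{J-1}.$$
After the first $R/2$ instructions, and outside Show and Mark, $y$ stays within $(h+2)\ell$ of $-R/2-\frac12$. Thus $-R<y<-1$ there, as required. In particular, every run of 1s comes from a Show or a Mark.

*Counting substrings.* The trace of each block occurs exactly once in the full trace. Indeed, in any occurrence its first run has length above $2R$, so it is the Mark run of some block. The following runs are the remaining runs of that block. Their lengths identify the block, and the first run fixes the alignment.

Every block except possibly the first and last lies inside $L$ windows of length $2L$ that start at most $L-1$ positions before it. Different blocks give different starting positions. Each of these windows occurs only once, because it contains the trace of a block. So the trace has at least $(J\ell^d-2)L\ge J\ell^dL/2$ distinct substrings of length $2L$.

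*Choosing the parameters.* The instructions that change $z$ in $V_h$ number $O(\ell^2)=O(\ell L)$. The program therefore has length at most $C_1J\ell^{d+1}h\log n$. When this is at most $n$, repeated squaring gives an SLP of size at most $C_2J\log n$. Here $C_1$ and $C_2$ depend only on $k$.

Take $J=\lfloor g/(C_2\log n)\rfloor$, and take the largest $h$ for which the length bound is at most $n$. For large $C$, both are at least 1. Then $J\log n=\Theta(g)$, so $\ell=O(r^{1/(d+1)})$. By maximality of $h$, we have $J\ell^d=\Omega(n/(\ell h\log n))$. Since $h\le\log n$, the lemma follows. □

### 5.2 Running a program on $k$ states

**Lemma 4.** *There are an alphabet of size $O(k)$, two letters $\alpha,\omega$, and an encoding $\phi$ of instructions by six-letter words with the following property. For every program $\Pi$ of length $m\ge2$, some $k$-state model labels position $6t+1$ of $\alpha\,\phi(\Pi)\,\omega$ by the $t$-th symbol of the trace, for all $t$. If instruction $t$ is idle, all six of its positions get that label. The probabilities of the model are positive rationals with $O(\log m)$ bits.*

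*Proof.* We first work with ideal matrices depending on a small parameter $\tau$. We then fix $\tau$ and approximate the matrices by an HMM.

*Ideal steps.* A step with invertible matrix $N$ sends $(f,b)$ to $(Nf,bN^{-1})$. This is the relation between consecutive pairs $(f_t,b_t)$. We use two kinds of step.

- $\mathrm{Scale}(i,\lambda)$ is diagonal. It multiplies $f[i]$ by $\lambda$ and divides $b[i]$ by $\lambda$.
- $\mathrm{Leak}(j\to i,\kappa)$ has matrix $I+\kappa E_{i,j}$, where $i\ne j$ and $E_{i,j}$ is a matrix unit. It adds $\kappa f[j]$ to $f[i]$ and subtracts $\kappa b[i]$ from $b[j]$.

A Scale preserves all products $f[i]b[i]$. A Leak transfers the amount $\kappa f[j]b[i]$ from $f[j]b[j]$ to $f[i]b[i]$.

Rename the registers $u_a,v_a$ for $3\le a\le k$, and put $\Delta=f[1]b[1]-f[2]b[2]$. Between instructions we maintain the following identities of power series in $\tau$:
$$f[1],\,f[2],\,b[1],\,b[2]=1+O(\tau^2),\tag{4}$$
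$$f[a]=\tau+u_a\tau^2+O(\tau^3),\qquad b[a]=\tau+v_a\tau^2+O(\tau^3),\tag{5}$$
$$f[2]-f[1]=z\tau^3+O(\tau^4),\qquad \Delta=y\tau^5+O(\tau^6).\tag{6}$$
They hold initially for $f=(1,1,\tau,\dots,\tau)^T$ and $b=(1-\tau^5/2,1,\tau,\dots,\tau)$. Since $\Delta=f[1](b[1]-b[2])-(f[2]-f[1])b[2]$, they imply
$$b[1]-b[2]=z\tau^3+O(\tau^4).\tag{7}$$

The instructions are implemented as follows.

| Instruction | Steps, in order |
|---|---|
| $[z\pm1]$ | $\mathrm{Scale}(2,1\pm\tau^3)$ |
| $[y+1]$ | $\mathrm{Leak}(2\to1,\tau^5/2)$ |
| $[y+z]$ | $\mathrm{Leak}(2\to1,\tau^2/4)$, $\mathrm{Leak}(1\to2,\tau^2/4)$ |
| $[y+u_a]$ | $\mathrm{Leak}(a\to1,\tau^3)$, $\mathrm{Leak}(1\to2,\tau^4/2)$ |
| $[y+v_a]$ | $\mathrm{Leak}(2\to a,\tau^3)$, $\mathrm{Leak}(1\to2,\tau^4/2)$ |
| $[u_a+1]$ | $\mathrm{Leak}(1\to a,\tau^2/2)$, $\mathrm{Leak}(2\to a,\tau^2/2)$ |
| $[v_a-1]$ | $\mathrm{Leak}(a\to1,\tau^2/2)$, $\mathrm{Leak}(a\to2,\tau^2/2)$ |

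Every step in the table changes each entry by $O(\tau^2)$, so (4) is preserved. We check (5) and (6) row by row.

- For $[z\pm1]$, the entry $f[2]$ changes by $\pm\tau^3+O(\tau^5)$, and $\Delta$ is unchanged.

- For $[y+1]$, $\Delta$ grows by $\tau^5f[2]b[1]=\tau^5+O(\tau^7)$. Entries change by $O(\tau^5)$.

- For $[y+z]$, write $\kappa=\tau^2/4$. The first step transfers $\kappa f[2]b[1]$ from state 2 to state 1. The second transfers back
$$\kappa(f[1]+\kappa f[2])(b[2]-\kappa b[1])=\kappa f[1]b[2]-\kappa^2\Delta-\kappa^3f[2]b[1].$$
By (4), (6) and (7), $f[2]b[1]-f[1]b[2]=2z\tau^3+O(\tau^4)$. So $\Delta$ grows by $2\kappa\cdot2z\tau^3+O(\tau^6)=z\tau^5+O(\tau^6)$. The difference $f[2]-f[1]$ becomes $(1-\kappa)(f[2]-f[1])+\kappa^2f[2]$, a change of $O(\tau^4)$.

- For $[y+u_a]$, the first step adds $\tau^3f[a]b[1]=\tau^4+u_a\tau^5+O(\tau^6)$ to $\Delta$. The second subtracts $\tau^4f[1]b[2]=\tau^4+O(\tau^6)$. Entries of states 1 and 2 change by $O(\tau^4)$, and those of state $a$ by $O(\tau^3)$.

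- For $[y+v_a]$, the calculation is the same, with $\tau^3f[2]b[a]$ as the first amount.

- For $[u_a+1]$, the entry $f[a]$ grows by $\tau^2+O(\tau^4)$, while $f[1]$, $f[2]$ and $b[a]$ are unchanged. The change in $\Delta$ is $\frac12\tau^2b[a](f[2]-f[1])=O(\tau^6)$.

- For $[v_a-1]$, the entry $b[a]$ drops by $\tau^2+O(\tau^4)$. The entries $f[1]$ and $f[2]$ grow equally, and $f[a]$ is unchanged. The change in $\Delta$ is $\frac12\tau^2f[a](b[1]-b[2])$, which is $O(\tau^6)$ by (7).

Exchanging states 1 and 2 in the table gives $[y-1]$, $[y-u_a]$ and $[y-v_a]$. The step $\mathrm{Scale}(a,1-\tau)$ sends $(u_a,v_a)$ to $(u_a-1,v_a+1)$. Following it by $[v_a-1]$ gives $[u_a-1]$, and following it by $[u_a+1]$ gives $[v_a+1]$. We pad every instruction, including $[\mathrm{idle}]$, to three steps using identity steps.

*Fixing $\tau$.* For complex $|\tau|\le1/(2m)$, each step matrix and its inverse is analytic in $\tau$ and within $1/m$ of $I$ in norm. There are $3m$ steps, so $f$, $b$ and $\Delta$ remain bounded on this disc by a constant depending only on $k$. By Cauchy's estimate, their Taylor tails from degree $j$ on are $O((2m\tau)^j)$ for $0<\tau\le1/(4m)$.

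Choose $\tau=1/(C_3m^6)$ for a large integer constant $C_3$. Since $|y|\ge\frac12$, after every instruction $\Delta$ has the sign of $y$ and $|\Delta|\ge\tau^5/4$. Moreover, $f[i]b[i]>\frac12$ for $i=1,2$, while $f[a]b[a]<\frac14$ for $a\ge3$. All entries are at least $\tau/2$. Thus the ideal label is the trace symbol, with margin at least $\tau^5/4$.

*The model.* Put $\mu=\tau^6$. Let $Q$ have 1 on the diagonal and $\mu^2$ elsewhere, and let $P=Q/(1+(k-1)\mu^2)$. We assign to each letter $\sigma$ a positive diagonal matrix $G_\sigma$ and set $e_i(\sigma)=\gamma\,(G_\sigma)_{i,i}$. Here $\gamma$ is small enough that these probabilities sum to less than 1 in every state. One unused letter takes the remainder. Then $M^\sigma$ is a scalar multiple of $G_\sigma Q$, and scalars do not affect labels.

Each step with matrix $N$ is encoded by two letters. A Scale, including an identity step, uses letters with diagonal matrices $N$ and $I$. Their combined matrix is $QNQ=N+O(\mu)$.

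For $\mathrm{Leak}(j\to i,\kappa)$, let $G$ have diagonal entry $\kappa/\mu$ at $j$, entry $\mu$ at $i$, and 1 elsewhere. Use letters with matrices $G$ and $G^{-1}$. The matrix $G^{-1}QG$ has unit diagonal and entry $\kappa$ at $(i,j)$. Its other entries are at most $\mu$, because $\mu\le\kappa\le1$. So the combined matrix is $G^{-1}QGQ=N+O(\mu)$. There are $O(k)$ different steps, and hence $O(k)$ letters.

Let the diagonal of $G_\alpha$ be the initial ideal $f$. Since $Qf_0$ is uniform, $f_1$ is proportional to that vector. Let the diagonal of $G_\omega$ be the final ideal $b$, rounded to within $\mu$. Then the backward vector just before $\omega$ is proportional to $b+O(\mu)$.

Each ideal $b$ is the final ideal $b$ multiplied by the later step matrices, and all partial products of step matrices have bounded norm. After rescaling, the true forward and backward vectors therefore differ from the ideal ones by $O(m\mu)=O(\tau^5/C_3)$. This holds at instruction boundaries and throughout idle instructions. For large $C_3$, the error is too small to overcome the margin. All numbers used have $O(\log m)$ bits. □

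*Proof of Theorem 4.* Apply Lemma 3 with $n/8$ and $g/8$, enlarging $C$, and encode the program by Lemma 4. The resulting sequence has length at most $n$ and an SLP of size at most $g$.

Each window of length $2L$ in the trace consists of every sixth symbol of a window of length $12L$ in the posterior path. Distinct trace windows thus give distinct path windows. Fact 1 now yields (3). □

### 5.3 A single model

The dependence of the model on the instance can be removed at the cost of a constant factor in the number of states. We use Turakainen's method of embedding linear maps in stochastic matrices [14].

**Theorem 5.** *For every $k\ge2$ there are a constant $C$ and one rational model, with $O(k)$ states and at most 12 letters, with the following property. For all $C\log n\le g\le n/C$, some sequence of length at most $n$, with an SLP of size at most $g$, has a posterior path whose SLPs and LZ77 parses all have size (3).*

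*Proof.* Write the machine state as $\xi=(y,1,z,c_1,\dots,c_\rho)^T\in\mathbb Q^p$, where $p=2k-1$. There are at most ten instructions that mention no register other than $c_1$. Take a letter for each of them, a letter that rotates the registers cyclically, and a start letter $\alpha$. Any instruction is performed by a word of $\rho+1$ letters: $\rho$ rotations, with one basic instruction inserted at the appropriate moment. Each letter $\sigma\ne\alpha$ acts on $\xi$ by an integer matrix $A_\sigma$.

Choose a positive probability vector $\pi\in\mathbb Q^{2p}$ with equal halves and $\pi[1]=\pi[p+1]=\frac25$. Let $\xi_0$ be the initial machine state, and put
$$T_\sigma=\pi\mathbf 1^T+\gamma\begin{pmatrix}A_\sigma&-A_\sigma\\-A_\sigma&A_\sigma\end{pmatrix},\qquad T_\alpha=\left(\pi+\gamma\begin{pmatrix}\xi_0\\-\xi_0\end{pmatrix}\right)\mathbf 1^T.$$
For a small fixed rational $\gamma>0$, these matrices are column stochastic. For $\sigma\neq\alpha$, the matrix $T_\sigma$ sends $\pi+(\xi,-\xi)$ to $\pi+2\gamma(A_\sigma\xi,-A_\sigma\xi)$.

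The model has states $(\sigma,i)$ for $1\le i\le2p$. State $(\sigma,i)$ always emits $\sigma$ and is entered from $(\sigma',j)$ with probability $(T_\sigma)_{i,j}/|\Sigma|$. All entries of each backward vector are then equal.

Consider the sequence formed by $\alpha$ followed by an encoded program. The posterior at position $t$ is supported on the states $(x_t,\cdot)$. There it equals $\pi+\lambda_t(\xi,-\xi)$, where $\lambda_t>0$ and $\xi$ is the current machine state. Its entries $1$ and $p+1$ sum to $\frac45$. So the label is $(x_t,1)$ if $y>0$ and $(x_t,p+1)$ otherwise. The proof of Theorem 4 applies with $\rho+1$ in place of 6, after dividing $n$ and $g$ by a suitable constant. □

### 5.4 Counting labels

Asking for a single number in place of the path does not make the problem easy. The reduction below encodes subset sums in a grammar, a device familiar from [8].

**Theorem 6.** *Given an SLP and a two-state model with rational probabilities written in binary, counting the 1s in the posterior path is #P-hard.*

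*Proof.* Given positive integers $a_0,a_1,\dots,a_p$, it is #P-hard to compute the number $S$ of subsets of $a_1,\dots,a_p$ with sum above $a_0$. Define
$$U_0=[\mathrm{idle}]^K,\qquad U_i=U_{i-1}\,[y+1]^{a_i}\,U_{i-1}\,[y-1]^{a_i},$$
and consider the program $[y-1]^{a_0}U_p$. Choose $K$ to be one more than its number of non-idle instructions. The program has an SLP of polynomial size, and $y>0$ in exactly $S$ copies of $U_0$.

Apply Lemma 4 with $k=2$. Idle instructions contribute exactly $6KS$ labels equal to 1, and there are fewer than $6K$ other positions. The count therefore determines $S$.

The model can be written in polynomial time. Only $G_\omega$ needs comment. The Taylor polynomial of degree 7 of the final ideal $b$ has error $O((2m\tau)^8)$, which is below $\mu$ for large $C_3$. We obtain it by evaluating the SLP on matrices over $\mathbb Q[\tau]/(\tau^8)$, where all coefficients have $O(\log m)$ bits. □
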